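\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Poi}{Poi}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sch}{\mathsf{s}}
\newcommand{\U}{\mathrm{U}}

\title{Sampling by Euclidean lengths and distances:\\ $s$ samples from $\sqrt{s}$ matrix-vector queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sobczyk and Luisier combined low-rank deflation with Johnson-Lindenstrauss projections to estimate the row lengths of a matrix that is accessible only through matrix-vector products. We ask how many products are needed to \emph{sample} $s$ independent row indices, each with probability proportional to the squared length of its row. Drawing from Johnson-Lindenstrauss estimates achieves constant total variation error with $O(s)$ products, and we prove that every method that draws independently from an estimated distribution needs $\Omega(s^{2/3})$. Our main result is that the true complexity for $n\times d$ matrices is $\Theta(\min\{n,d,\sqrt{s}\})$. The upper bound holds for every spectrum, and the joint law of the $s$ outputs has total variation error $\exp(-\Omega(s^{1/3}))$. The algorithm makes the same kind of queries as that of Sobczyk and Luisier. It then uses a mixture of volume sampling distributions, whose repulsion cancels the clustering caused by the sketch. The result extends to sampling pairs of points by squared distance and rows by leverage score.
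\end{abstract}

\section{Introduction}
In the matrix-vector query model, a matrix $A\in\mathbb{R}^{n\times d}$ is known only through products $Ax$ and $A^\top y$ with adaptively chosen real vectors, and the cost of an algorithm is the number of products. Sobczyk and Luisier \cite{SL} studied the squared row lengths $\|e_i^\top A\|^2$ in this model. Their algorithm, modelled on Hutch++ \cite{MMMW}, estimates the sum of these numbers to relative error $\epsilon$ with $O(1/\epsilon)$ queries. For the individual rows of a matrix with a flat spectrum, its guarantee has the $1/\epsilon^2$ dependence of a Johnson-Lindenstrauss (JL) projection.

Row lengths are often computed in order to sample from the distribution
\[
p_A(i)=\|e_i^\top A\|^2/\|A\|_F^2,\qquad i\in[n].
\]
This is the length-squared distribution of \cite{FKV} and the input model of quantum-inspired algorithms \cite{Tang}. For an orthogonal projector it is the leverage score distribution. Some applications tolerate constant-factor errors in the probabilities. Here we ask for the distribution itself, so that the output can replace true samples in any procedure.

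\begin{definition}[Sampler]
A randomized algorithm is an $(s,\delta)$-sampler if, for every nonzero $A\in\mathbb{R}^{n\times d}$, it returns a sequence in $[n]^s$ whose law is within total variation distance $\delta$ of $p_A^{\otimes s}$. It is a \emph{plug-in} sampler if it computes a probability vector $\tilde p$ from its queries and returns $s$ independent draws from $\tilde p$.
\end{definition}

The two rates in \cite{SL} suggest different answers. A sample of size $s$ reveals the mass of a set of rows to accuracy $\epsilon=1/\sqrt s$. The element-wise rate then suggests a cost of $s$ queries, and the rate for the sum suggests $\sqrt s$. We show that $\sqrt s$ is correct.

\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$, $e_i$ for the standard basis vectors, $\|\cdot\|$ for the Euclidean and spectral norms, and $Y^*$ for the conjugate transpose. A real or complex Gaussian matrix has independent standard entries, with $\E|G_{ij}|^2=1$. A product of $A$ with a complex vector counts as two queries. Integrals over the unitary group $\U(m)$ use the Haar probability measure. The letters $c,C$ denote positive absolute constants that may change from line to line. A partition $\lambda$ has $|\lambda|$ boxes, $\ell(\lambda)$ rows, row lengths $\lambda_i$, column lengths $\lambda'_j$, and $f^\lambda$ standard tableaux.

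A \emph{word} is a finite sequence $w=(w_1,\dots,w_k)$ in $[n]$, and $e_w=e_{w_1}\otimes\dots\otimes e_{w_k}$. For $x\in\mathbb{R}^n_{\ge0}$, the law $\Poi(x)$ gives $w$ the probability $e^{-\sum_i x_i}\,x_{w_1}\cdots x_{w_k}/k!$. Such a word has a Poisson length and independent letters with probabilities proportional to $x$. Equivalently, the letter counts are independent Poisson variables with means $x_i$, and the order is uniformly random.

\paragraph{Why not estimate first?}
Let $\tilde p=p_{AG}$, where $G$ is a real Gaussian matrix with $m$ columns. Jensen's inequality gives $\E\,\mathrm{KL}(p_A\|\tilde p)\le-\E\log(\chi^2_m/m)=O(1/m)$. By Pinsker's inequality, $m=O(s)$ queries give a plug-in $(s,1/3)$-sampler. The weakness of this approach is that all draws share the error in $\tilde p$, so they cluster on the overestimated rows. Better estimators cannot bring the cost below $s^{2/3}$ (Theorem \ref{thm:lower}).

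We instead make the draws repel each other, given the sketch, so that they become independent after averaging over the sketch. The source of repulsion is volume sampling \cite{DRVW}.

\begin{definition}[Volume mixture]\label{def:nu}
Let $Y\in\mathbb{C}^{n\times m}$. Consider a partition $\lambda$ with $\ell(\lambda)\le m$, a matrix $V\in\U(m)$, and sets $T_j\subseteq[n]$ of sizes $\lambda'_j$, one for each column of $\lambda$. Give this choice the weight
\[
\Big(\frac{f^\lambda}{|\lambda|!}\Big)^2\prod_j\big|\det (YV)_{T_j,[\lambda'_j]}\big|^2\,dV .
\]
List the elements of all the $T_j$, with multiplicity, in uniformly random order. The resulting measure on words is denoted by $\nu_Y$.
\end{definition}

We will see that the total mass of $\nu_Y$ is $Z(Y^*Y)$, where
\[
Z(X)=\int_{\U(m)}\exp\big(\tr(XV)+\tr V^*\big)\,dV
\]
is the Br\'ezin-Gross-Witten integral. For a Gaussian sketch $Y$, the average of the \emph{unnormalized} measure $\nu_Y$ is almost a multiple of the desired Poisson law. To use this fact we need a sketch whose law is tilted by $Z(Y^*Y)$. We obtain one by rotating a sketch of twice the width, so that one half receives this tilt and the other half, which is discarded, receives an opposite tilt. The opposite tilt is defined through
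\[
P(X)=\text{the Taylor polynomial of $\log Z(X)$ at $X=0$ of degree } D=\lfloor m^{2/3}/8\rfloor .
\]

\paragraph{Contributions.}
Our sampler is Algorithm \ref{alg:main}. Its first step makes the queries of \cite[Algorithm 1]{SL}, with a wider matrix $G$. We prove the following, summarized in Table \ref{tab:summary}.
\begin{enumerate}
\item There is an $(s,\delta)$-sampler that makes $O(\sqrt s+\log^{3/2}(1/\delta))$ queries. The bound does not depend on the dimensions or the spectrum of $A$.
\item Every $(s,1/3)$-sampler makes $\Omega(\min\{n,d,\sqrt s\})$ queries. Since $\min\{n,d\}$ queries reveal $A$, this determines the complexity up to a constant factor.
\item Plug-in samplers, and samplers that do not query $A^\top$, need polynomially more queries.
\item The upper bound carries over to pairwise distances and to leverage scores.
\end{enumerate}

\begin{algorithm}[htb]
\caption{Adaptive Euclidean Length Sampling}\label{alg:main}
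\begin{algorithmic}[1]
\Require Query access to a nonzero $A\in\mathbb{R}^{n\times d}$, integers $s$ and $m\ge C\sqrt s$.
\Ensure A sequence in $[n]^s$ with law close to $p_A^{\otimes s}$.
\Statex \# Step 1: Deflate and sketch
\State Draw a real Gaussian $S\in\mathbb{R}^{d\times m}$ and a complex Gaussian $G\in\mathbb{C}^{d\times 2m}$.
\State Compute an orthonormal basis $Q$ of $\range(A^\top(AS))$, and the products $AQ$ and $AG$.
\State Set $\theta=c_1m^3/\|AS\|_F^2$ and $Y=\sqrt\theta\,\big(AG-(AQ)(Q^\top G)\big)$. \Comment{$c_1$ is fixed in Section \ref{sec:tv}}
\Statex \# Step 2: Rotate and split
\State Draw $U\in\U(2m)$ with density proportional to $Z(Y_1^*Y_1)\,e^{P(-Y_2^*Y_2)}$, where $YU=[Y_1,Y_2]$ and each block has $m$ columns.\label{line:rotate}
\Statex \# Step 3: Sample
\State Draw a word $w'$ from $\nu_{Y_1}/Z(Y_1^*Y_1)$.\label{line:volume}
\State Draw a word $w''$ from $\Poi(x)$, where $x_i=\theta\|e_i^\top AQ\|^2$.
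\State Concatenate $w'$ and $w''$ and permute the letters uniformly at random.
\State \Return the first $s$ letters, or an arbitrary sequence if there are fewer than $s$.
\end{algorithmic}
\end{algorithm}

\begin{table}[htb]
\centering
\caption{Queries for $s$ samples with total variation error $1/3$, when $n$ and $d$ are large.}\label{tab:summary}
\begin{tabular}{lccl}
\toprule
Class of samplers & Upper bound & Lower bound & Reference\\
\midrule
Without queries to $A^\top$ & $O(s)$ (JL) & $\Omega(s)$ & Theorem \ref{thm:lower}(ii)\\
Plug-in, with any estimator & $O(s)$ (JL) & $\Omega(s^{2/3})$ & Theorem \ref{thm:lower}(iii)\\
Unrestricted & $O(\sqrt s)$ & $\Omega(\sqrt s)$ & Theorems \ref{thm:main} and \ref{thm:lower}(i)\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Related work.}
The deflation step comes from \cite{MMMW,SL}. Related diagonal estimators and later row-norm estimators appear in \cite{BN,Epperly}, and the area is surveyed in \cite{EKN}. Theorem \ref{thm:lower}(iii) applies to independent draws from any of these estimates. The closest sampling result we know is that of Bhattacharjee, Epperly, Musco and Tian \cite{BEMT}, who assume access to the entries of a positive semidefinite matrix. There, one length-squared sample takes $O(n)$ time, but $s<n$ samples take $\Omega(sn)$, so drawing many samples together saves nothing. We are not aware of an earlier study of $(s,\delta)$-samplers in the matrix-vector model, or of one that makes $o(s)$ queries in all dimensions.

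Our proofs borrow from several fields. The average over highest weight vectors in Lemma \ref{lem:nu} is the one behind Keyl's measurement \cite{Keyl}. The use of increasing subsequences to control Schur-Weyl distributions follows \cite{OW}, and formulas akin to \eqref{eq:wick} underlie the random purification channel \cite{TWZ}. Splitting an observation into independent parts without knowing its parameter is called data thinning \cite{thinning}, and Step 2 is an approximate thinning into non-Gaussian parts. Expansions of unitary integrals with small potentials are studied in \cite{CGM,GN,Novak}. We need a finite-dimensional error bound that allows products of traces, and we derive it from the order-by-order construction of L\"uscher \cite{Luscher}. The lower bounds use a standard Gaussian conditioning argument; see, e.g., \cite{BHSW}. Parts (i) and (ii) of Theorem \ref{thm:lower} are sampling counterparts of known bounds for trace and norm estimation \cite{MMMW,WZZ,HHT}.

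\paragraph{Outline.}
Section \ref{sec:prelim} collects the tools. Section \ref{sec:analysis} analyzes Algorithm \ref{alg:main} and proves the lower bounds. Sections \ref{sec:dist} and \ref{sec:lev} treat distances and leverage scores, and Section \ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Schur polynomials}
We use the following standard facts \cite{Fulton,Macdonald}. Let $\sch_\lambda(X)$ be the Schur polynomial of the eigenvalues of $X$, let $h_m=\sch_{(m)}$, and put
\[
(N)_\lambda=\prod_{(i,j)\in\lambda}(N+j-i).
\]
This number is positive if $\ell(\lambda)\le N$ and zero otherwise. The symmetric group $S_k$ acts on $(\mathbb{C}^n)^{\otimes k}$ by permuting the factors. For $|\lambda|=k$, let $\Pi_\lambda$ be the orthogonal projector onto the $\lambda$-isotypic component. It is a linear combination of permutations with coefficients independent of $n$, so $\Pi_\lambda Y^{\otimes k}=Y^{\otimes k}\Pi_\lambda$ for every rectangular $Y$. These projectors sum to the identity. For $\ell(\lambda)\le n$, the range of $\Pi_\lambda$ is irreducible under $\U(n)\times S_k$. Moreover,
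\begin{equation}\label{eq:sw}
\tr(\Pi_\lambda X^{\otimes k})=f^\lambda\sch_\lambda(X),\qquad
\sum_{|\lambda|=k}f^\lambda\sch_\lambda(X)=(\tr X)^k,\qquad
\sch_\lambda(I_m)=\frac{f^\lambda(m)_\lambda}{k!}.
\end{equation}
The classical character expansion (see \cite[Theorem 2.2]{Novak}) states that, for all $B,B'\in\mathbb{C}^{m\times m}$,
\begin{equation}\label{eq:bgw}
\int_{\U(m)}e^{\tr(BV)+\tr(B'V^*)}\,dV=\sum_{\ell(\lambda)\le m}\frac{f^\lambda\,\sch_\lambda(BB')}{|\lambda|!\,(m)_\lambda}=Z(BB').
\end{equation}
In particular, $Z$ and $P$ are real on Hermitian matrices, and $Z(X)\ge1$ for $X\succeq0$. The density in line \ref{line:rotate} is therefore well defined.

\subsection{Properties of Gaussian matrices}
Let $Y$ have $N$ independent centered complex Gaussian columns with covariance $M$. Wick's formula gives $\E(YY^*)^{\otimes k}=\sum_{\pi\in S_k}N^{\mathrm{cyc}(\pi)}\pi M^{\otimes k}$, where $\mathrm{cyc}$ counts cycles. The element $\sum_\pi N^{\mathrm{cyc}(\pi)}\pi$ acts on the range of $\Pi_\lambda$ as the scalar $(N)_\lambda$ \cite{Jucys}. Hence
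\begin{equation}\label{eq:wick}
\E\,\Pi_\lambda(YY^*)^{\otimes k}=(N)_\lambda\,\Pi_\lambda M^{\otimes k},\qquad
\E\,\sch_\lambda(Y^*Y)=(N)_\lambda\,\sch_\lambda(M).
\end{equation}

We also need a routine bound on deflation.

\begin{lemma}\label{lem:deflate}
There is a constant $C_1\ge1$ such that, for $m\ge4$, the matrices $S$ and $Q$ of Algorithm \ref{alg:main} satisfy
\[
\|A(I-QQ^\top)\|^2\le \frac{C_1}{m}\|A\|_F^2,\qquad \frac m2\|A\|_F^2\le\|AS\|_F^2\le2m\|A\|_F^2
\]
with probability at least $1-Ce^{-cm}$.
\end{lemma}
\begin{proof}
The second claim is Bernstein's inequality for a weighted sum of $\chi^2_m$ variables. If $d\le m$, the residual in the first claim is almost surely zero. Otherwise let $k=\lfloor m/4\rfloor$. By scaling and rotation invariance, assume that $A^\top A=\diag(H_1,H_2)$ is diagonal with trace one, and that $H_1$ holds its $k$ largest entries. Then $\|H_2\|\le1/k$ and $\|H_2\|_F^2\le1/k$. Split the rows of $S$ accordingly into $S_1,S_2$. Standard Gaussian bounds \cite{DS,HMT} give, with probability at least $1-2e^{-m/32}$,
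\[
\sigma_k(S_1)\ge\sqrt m/4,\qquad \|H_2S_2\|\le\|H_2\|_F+2\sqrt m\,\|H_2\|\le C/\sqrt m .
\]
A unit vector $x=(x_1,x_2)$ with $Q^\top x=0$ satisfies $S_1^\top H_1x_1=-S_2^\top H_2x_2$, so $\|H_1x_1\|\le C/m$. Therefore $\|Ax\|^2\le\|H_1x_1\|+\|H_2x_2\|\le C_1/m$.
\end{proof}

\subsection{Integrals over the unitary group}
Let $\tau=N^{-1}\tr$, and fix finitely many $N\times N$ matrices of norm at most one. A \emph{loop of length $a$} is a formal expression $\tau(b_1U^{\pm1}\cdots b_aU^{\pm1})$, where $U\in\U(N)$ is a variable and each $b_j$ is a possibly empty product of the fixed matrices. A loop of length zero is an expression $\tau(b)$, with the convention $\tau(I)=1$. A \emph{monomial} is a product of loops, and its degree is the sum of their lengths. A \emph{trace polynomial} is a formal linear combination of monomials.

Give a loop of length $a$ the weight $\omega(a)$, where
\[
\omega(0)=1,\qquad \omega(a)=32^{a-1}/a^2\quad(a\ge1).
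\]
The weight of a monomial is the product of the weights of its loops, and $\|g\|_\omega$ is the weighted $\ell_1$ norm of the coefficients of $g$. Since $\omega$ is nondecreasing and loops have modulus at most one, $|g(U)|\le\|g\|_\omega$. For $a,b\ge1$ we have
\begin{equation}\label{eq:weights}
\sum_{j=1}^{a-1}\frac{\omega(j)\omega(a-j)}{\omega(a)}=\frac1{32}\sum_{j=1}^{a-1}\Big(\frac1j+\frac1{a-j}\Big)^2\le\frac14,\qquad
\frac{\omega(a+b)}{\omega(a)\omega(b)}\le\min\{32a^2,\,2(a+b)^2\}.
\end{equation}

\begin{lemma}\label{lem:expansion}
Let $1\le r\le N^{2/3}/4$, and let $\phi_1,\dots,\phi_r$ be trace polynomials with $\deg\phi_k\le2k$ and $\|\phi_k\|_\omega\le\kappa^k$. Put $\Lambda=2^{10}\kappa$, $\Phi_t=\sum_{k=1}^rt^k\phi_k$, and
\[
F(t)=N^{-2}\log\int_{\U(N)}e^{N^2\Phi_t}\,dU .
\]
\begin{enumerate}[(i)]
\item For $k\le r$, the $k$-th Taylor coefficient $F_k$ of $F$ at zero is given by a trace polynomial of degree zero with $\|F_k\|_\omega\le\Lambda^k$. This formal expression does not depend on the values of the fixed matrices.
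\item If the $\phi_k$ are real-valued on $\U(N)$, then $\big|F(t)-\sum_{k=1}^rF_kt^k\big|\le2^{-r}$ for $0\le t\le1/(2\Lambda)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $K$ range over an orthonormal basis of the skew-Hermitian matrices for the inner product $N\tr(K^*K')$. For all complex matrices $W,W'$,
\begin{equation}\label{eq:casimir}
\sum_KKWK=-\tau(W)I,\qquad\sum_K\tau(KW)\tau(KW')=-N^{-2}\tau(WW').
\end{equation}
Define $\partial_Kg(U)=\frac{d}{dx}g(Ue^{xK})|_{x=0}$, $\Delta=\sum_K\partial_K^2$, and $\Gamma(g,v)=N^2\sum_K\partial_Kg\,\partial_Kv$. The derivation $\partial_K$ replaces one letter $U$ by $UK$, or one letter $U^{-1}$ by $-KU^{-1}$.

\emph{The Laplacian.} Let $g$ be a monomial of degree $L$, where $1\le L\le N^{2/3}/2$. By \eqref{eq:casimir}, $\Delta g$ has three kinds of terms.
\begin{itemize}
\item Both derivatives act on the same letter. These terms sum to $-Lg$.
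\item They act on an ordered pair of letters at cyclic distance $j\in[a-1]$ in a loop of length $a$. The loop is replaced, up to sign, by a product of two loops. If the two letters land in different loops, the lengths are $j$ and $a-j$. If they land in the same loop, that loop has the form $\tau(U^{-1}WU)$. We cancel them, leaving lengths $j-1$ and $a-j-1$. There are $a$ pairs for each $j$, so by \eqref{eq:weights} these terms have total norm at most $L\|g\|_\omega/4$.
\item They act on different loops, which are merged with a factor $\pm N^{-2}$. By \eqref{eq:weights} these terms have total norm at most $2L^4N^{-2}\|g\|_\omega\le L\|g\|_\omega/4$.
\end{itemize}
Let $\mathcal D$ multiply each monomial by its degree. On trace polynomials of degree at most $N^{2/3}/2$ we have shown that $\Delta=-(I-\mathcal T)\mathcal D$, where $\mathcal T$ has norm at most $1/2$, does not increase the degree, and vanishes in degree zero. Since $\mathcal T$ creates no new letters, the iterates $\mathcal T^jg$ involve only finitely many monomials.

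Given $g$ of degree at most $N^{2/3}/2$, write $\sum_{j\ge0}\mathcal T^jg=\beta+\mathcal Dv$, where $\beta$ has degree zero and $\deg v\le\deg g$. Applying $I-\mathcal T$ gives
\begin{equation}\label{eq:poisson}
g+\Delta v=\beta,\qquad\|\beta\|_\omega+\|\mathcal Dv\|_\omega\le2\|g\|_\omega .
\end{equation}
Each term of $\Gamma(g,v)$ merges a loop of $g$ with a loop of $v$. Thus, for all $g$ and $v$, \eqref{eq:weights} gives
\begin{equation}\label{eq:gamma}
\|\Gamma(g,v)\|_\omega\le32(\deg g)^3\,\|g\|_\omega\|\mathcal Dv\|_\omega,\qquad \deg\Gamma(g,v)\le\deg g+\deg v .
\end{equation}

\emph{The recursion.} For $k=0,\dots,r-1$, let $\beta_k,v_k$ solve \eqref{eq:poisson} for
\[
g_k=(k+1)\phi_{k+1}+\sum_{j=1}^k\Gamma(\phi_j,v_{k-j}).
\]
This is allowed because, inductively, $\deg g_k\le2k+2\le N^{2/3}/2$. We claim that $\|\beta_k\|_\omega+\|\mathcal Dv_k\|_\omega\le\Lambda^{k+1}$. If this holds for the index $l$, then \eqref{eq:gamma} gives
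\[
\|\Gamma(\phi_j,v_l)\|_\omega\le256\,j^3\,2^{-10j}\Lambda^{j+l+1}.
\]
Since $\sum_{j\ge1}256\,j^32^{-10j}<1/3$, we get $\|g_k\|_\omega\le(2^{-10}+1/3)\Lambda^{k+1}$, and the claim follows by induction.

\emph{The remainder.} Let $v^{(t)}=\sum_{k<r}t^kv_k$. By construction,
\[
\partial_t\Phi_t+\Delta v^{(t)}+\Gamma(\Phi_t,v^{(t)})=\sum_{k<r}\beta_kt^k+R_t,\qquad
R_t=\sum_{\substack{j\le r,\ l<r\\ j+l\ge r}}t^{j+l}\,\Gamma(\phi_j,v_l).
\]
For $|t|\le1/(2\Lambda)$ we have $\|R_t\|_\omega\le\frac13\sum_{k\ge r}|t|^k\Lambda^{k+1}\le\Lambda(\Lambda|t|)^r$. By invariance of the Haar measure, the function $(\Delta v+\Gamma(\Phi_t,v))e^{N^2\Phi_t}=\sum_K\partial_K(e^{N^2\Phi_t}\partial_Kv)$ has integral zero. Therefore
\[
F'(t)=\sum_{k<r}\beta_kt^k+\frac{\int R_t\,e^{N^2\Phi_t}\,dU}{\int e^{N^2\Phi_t}\,dU}.
\]
The last term is $O(|t|^r)$ as $t\to0$. Hence $F_k=\beta_{k-1}/k$, which proves (i). If $\Phi_t$ is real, the last term is an average of $R_t$ under a probability measure, so its modulus is at most $\Lambda(\Lambda t)^r$. Integrating from zero proves (ii).
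\end{proof}

\section{Analysis of Algorithm \ref{alg:main}}\label{sec:analysis}
Throughout, $m$ is large enough that $D\ge1$, and we set
\[
c_0=2^{-44},\qquad\alpha=c_0/(12e^2).
\]
For an $n\times n$ matrix $M\succeq0$, let $\gamma$ be the law of an $n\times m$ matrix with independent centered complex Gaussian columns of covariance $M$. Let $\mu$ be the probability measure proportional to $Z(Y^*Y)\,\gamma(dY)$. Finally, define
\[
\varpi(\lambda)=e^{-\tr M}f^\lambda\sch_\lambda(M)/|\lambda|!,
\]
which is a probability distribution on partitions by \eqref{eq:sw}. By \eqref{eq:bgw} and \eqref{eq:wick}, the normalizing constant of $\mu$ is
\begin{equation}\label{eq:mass}
\E_\gamma Z(Y^*Y)=e^{\tr M}\,\varpi\{\ell(\lambda)\le m\}.
\end{equation}

\subsection{From volume samples to independent samples}
We first show that a sketch with law $\mu$ would solve the problem.

\begin{lemma}\label{lem:nu}
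For every word $w$ of length $k$,
\begin{equation}\label{eq:nu}
\nu_Y(w)=\frac1{k!}\sum_{|\lambda|=k,\ \ell(\lambda)\le m}\frac{e_w^*\,\Pi_\lambda(YY^*)^{\otimes k}\,e_w}{(m)_\lambda}.
\end{equation}
The total mass of $\nu_Y$ is $Z(Y^*Y)$. If $Y\sim\mu$ and $w\sim\nu_Y/Z(Y^*Y)$, then the law of $w$ is within total variation distance $\varpi\{\ell(\lambda)>m\}$ of $\Poi(\diag M)$.
\end{lemma}
\begin{proof}
Let $u_r\in(\mathbb{C}^m)^{\otimes r}$ be the unit vector obtained by antisymmetrizing $e_1\otimes\dots\otimes e_r$, and let $\psi_\lambda=\bigotimes_ju_{\lambda'_j}$. The coordinates of $(YV)^{\otimes r}u_r$ are the $r\times r$ minors of the first $r$ columns of $YV$, divided by $\sqrt{r!}$. The contribution of $\lambda$ to $\nu_Y(w)$ is therefore
\[
(f^\lambda/k!)^2\;\E_{V,\pi}\big|e_w^*\,Y^{\otimes k}\,\pi V^{\otimes k}\psi_\lambda\big|^2,
\]
where $V\in\U(m)$ and $\pi\in S_k$ are uniform. The unit vector $\psi_\lambda$ is a highest weight vector of weight $\lambda$, so it lies in the range of $\Pi_\lambda$. By Schur's lemma, averaging $\psi_\lambda\psi_\lambda^*$ over $\U(m)\times S_k$ gives $\Pi_\lambda/(f^\lambda\sch_\lambda(I_m))$. Together with \eqref{eq:sw}, this proves \eqref{eq:nu}. Summing over $w$ and using \eqref{eq:bgw} gives the total mass.

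When $Y\sim\mu$, the law of $w$ is proportional to $\E_\gamma\nu_Y$. Each $\Pi_\lambda M^{\otimes k}$ is positive semidefinite, so \eqref{eq:wick} gives
\begin{equation}\label{eq:dominate}
\E_\gamma\sum_{|\lambda|=k,\ \ell(\lambda)\le m}\frac{\Pi_\lambda(YY^*)^{\otimes k}}{(m)_\lambda}
=\sum_{|\lambda|=k,\ \ell(\lambda)\le m}\Pi_\lambda M^{\otimes k}\preceq M^{\otimes k}.
\end{equation}
Hence $e^{-\tr M}\E_\gamma\nu_Y\le\Poi(\diag M)$ pointwise. By \eqref{eq:mass}, the left side has mass $1-\varpi\{\ell(\lambda)>m\}$. A measure of mass $1-\epsilon$ that is dominated by a probability measure is, after normalization, within distance $\epsilon$ of it.
\end{proof}

The next lemma explains the square root in our bound. The number $\ell(\lambda)$ is distributed as the length of the longest decreasing subsequence of a random word with about $\tr M$ letters, and this length is $O(\sqrt{\tr M})$. The lemma also bounds the norm of the sketch, before and after tilting.

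\begin{lemma}\label{lem:tails}
Suppose that $\tr M\le\alpha m^2$ and $\|M\|\le\alpha m$. Then:
\begin{enumerate}[(i)]
\item $\varpi\{\ell(\lambda)\ge m\}\le e^{-m}$ and $\varpi\{\lambda_1\ge m\}\le e^{-m}$;
\item an $n\times2m$ matrix $Y\sim\gamma\otimes\gamma$ has $\|Y\|^2>c_0m^2/2$ with probability at most $e^{-m}$;
\item $\mu\{\|Y\|^2>c_0m^2/2\}\le3e^{-m}$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $m!\,h_m(M)=\sum_{\pi\in S_m}\prod_{z}\tr M^{|z|}$, where $z$ ranges over the cycles of $\pi$. Since $\tr M^j\le\|M\|^{j-1}\tr M$,
\[
h_m(M)\le\frac1{m!}\prod_{i=0}^{m-1}(\tr M+i\|M\|)\le\frac{(2\alpha m^2)^m}{m!}\le(2e\alpha m)^m .
\]

(i) Let $x$ be the vector of eigenvalues of $M$. Under the Robinson-Schensted-Knuth correspondence, a word with law $\Poi(x)$ has shape $\lambda\sim\varpi$. Its longest weakly increasing subsequence has length $\lambda_1$, and its longest strictly decreasing subsequence has length $\ell(\lambda)$ \cite{Fulton}. For each of the two types, the expected number of subsequences of length $m$ is at most $h_m(M)/m!\le(2e^2\alpha)^m\le e^{-m}$.

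(ii) By \eqref{eq:wick}, $\E\,h_m(Y^*Y)\le(3m)^mh_m(M)$. Since $h_m(Y^*Y)\ge\|Y\|^{2m}$, Markov's inequality bounds the probability by $(12e\alpha/c_0)^m=e^{-m}$.

(iii) By \eqref{eq:bgw} and \eqref{eq:wick}, $\mu$ is a mixture of the probability measures $\mu_\lambda\propto\sch_\lambda(Y^*Y)\,\gamma(dY)$, with $\lambda$ drawn from $\varpi$ conditioned on $\ell(\lambda)\le m$. By (i), partitions with $\lambda_1\ge m$ have total weight at most $2e^{-m}$.

Suppose that $\lambda_1<m$. Pieri's rule says that $\sch_\lambda h_m=\sum_\zeta\sch_\zeta$, where $\zeta$ ranges over the partitions obtained by adding a horizontal strip of $m$ boxes to $\lambda$. Each added box contributes a factor in $[0,3m]$ to $(m)_\zeta$. Thus
\[
\E_{\mu_\lambda}h_m(Y^*Y)=\frac{\sum_\zeta(m)_\zeta\,\sch_\zeta(M)}{(m)_\lambda\,\sch_\lambda(M)}\le(3m)^mh_m(M),
\]
and the Markov bound of (ii) applies to $\mu_\lambda$.
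\end{proof}

\subsection{Tilting a sketch without further queries}
For a $2m\times2m$ matrix $X\succeq0$ and $U\in\U(2m)$, let $X_1,X_2$ be the two $m\times m$ diagonal blocks of $U^*XU$. The normalizing constant in line \ref{line:rotate} is $\mathcal N(Y^*Y)$, where
\[
\mathcal N(X)=\int_{\U(2m)}Z(X_1)\,e^{P(-X_2)}\,dU .
\]
If $\mathcal N$ were constant, the two halves of the rotated sketch would be independent and the first would have law $\mu$. We show that it is very nearly constant.

\begin{lemma}\label{lem:normalizer}
If $X\succeq0$ and $\|X\|\le c_0m^2$, then $|\log\mathcal N(X)|\le\eta$, where $\eta=5m^22^{-D}$.
\end{lemma}
\begin{proof}
\emph{The coefficients of $\log Z$.} For $m\times m$ matrices $B$ near zero, write $m^{-2}\log Z(m^2B)=\sum_{k\ge1}L_k(B)$, with $L_k$ homogeneous of degree $k$. Then $P(m^2B)=m^2\sum_{k\le D}L_k(B)$ for all $B$.

For $\|B\|\le1$, apply Lemma \ref{lem:expansion} with $N=m$, $r=2D$, $\kappa=2$, $\phi_1=\tau(BU)+\tau(U^{-1})$, and all other $\phi_k$ equal to zero. By \eqref{eq:bgw}, $F(t)=m^{-2}\log Z(m^2t^2B)$. Part (i) shows that, for $k\le D$,
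\begin{equation}\label{eq:Lk}
L_k(B)=\sum_{|\zeta|=k}a_\zeta\prod_{i=1}^{\ell(\zeta)}\frac{\tr B^{\zeta_i}}{m},\qquad\sum_{|\zeta|=k}|a_\zeta|\le2^{22k}.
\end{equation}
Here homogeneity lets us discard products whose degree in $B$ is not $k$. If $B\succeq0$, the real-valued choice $\phi_1=\tau(B^{1/2}U)+\tau(B^{1/2}U^{-1})$ has the same function $F$. Since $\|X_1\|\le c_0m^2\le2^{-24}m^2$, part (ii) gives, for every $U$,
\begin{equation}\label{eq:ZP}
|\log Z(X_1)-P(X_1)|\le m^22^{-2D}.
\end{equation}

\emph{An exact cancellation.} Let $\Psi_k(X)$ be the homogeneous part of degree $k$ of $\int Z(X_1)Z(-X_2)\,dU$. We claim that $\Psi_k=0$ for $1\le k\le m$. This polynomial is invariant under unitary conjugation, so $\Psi_k=\sum_{|\lambda|=k}b_\lambda\sch_\lambda$ for some scalars $b_\lambda$.

Substitute $X=Y^*Y$ with $Y\sim\gamma\otimes\gamma$, for an arbitrary $k\times k$ covariance $M$. For Haar distributed $U$, the two halves of $YU$ are independent with law $\gamma$. For $j\le m$, every partition of $j$ has at most $m$ rows. By \eqref{eq:sw}, \eqref{eq:bgw} and \eqref{eq:wick}, the degree-$j$ part of $Z(X_i)$ therefore has mean $(\tr M)^j/j!$. It follows that
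\[
\sum_{|\lambda|=k}b_\lambda(2m)_\lambda\,\sch_\lambda(M)=\E\,\Psi_k(Y^*Y)=\sum_{j=0}^k\frac{(\tr M)^j(-\tr M)^{k-j}}{j!\,(k-j)!}=0 .
\]
The polynomials $\sch_\lambda(M)$ are linearly independent and $(2m)_\lambda>0$, so every $b_\lambda$ vanishes.

\emph{The remainder.} Write $X=m^2tB$ with $t=c_0$, $B\succeq0$ and $\|B\|\le1$. Let $B_1,B_2$ be the diagonal blocks of $U^*BU$, and let $E_1,E_2$ be the corresponding coordinate projectors. We apply Lemma \ref{lem:expansion} with $N=2m$, $r=D$, and the real-valued functions
\[
\phi_k=\tfrac14\big(L_k(B_1)+(-1)^kL_k(B_2)\big).
\]
We have $m^{-1}\tr B_i^j=2\tau\big((E_iU^{-1}BU)^j\big)$, a trace polynomial of degree $2j$ and norm at most $2^{11j}$. By \eqref{eq:Lk}, $\deg\phi_k\le2k$ and $\|\phi_k\|_\omega\le2^{33k}$. We may thus take $\Lambda=2^{43}$, for which $1/(2\Lambda)=c_0$.

Now $N^2\Phi_t=P(m^2tB_1)+P(-m^2tB_2)$. As a power series in $t$, its exponential agrees with $Z(m^2tB_1)Z(-m^2tB_2)$ through degree $D$. Since $D\le m$, the cancellation above gives $F_1=\dots=F_D=0$. Part (ii) of Lemma \ref{lem:expansion} yields
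\[
\Big|\log\int e^{P(X_1)+P(-X_2)}\,dU\Big|\le4m^22^{-D}.
\]
Combining this with \eqref{eq:ZP} completes the proof.
\end{proof}

We can now convert Gaussian vectors of unknown covariance into Poisson counts.

\begin{lemma}\label{lem:convert}
Suppose that $\tr M\le\alpha m^2$ and $\|M\|\le\alpha m$, and let $Y\sim\gamma\otimes\gamma$. Then the law of the matrix $Y_1$ in line \ref{line:rotate} is within total variation distance $2\eta+4e^{-m}$ of $\mu$. The law of the word $w'$ in line \ref{line:volume} is within $2\eta+5e^{-m}$ of $\Poi(\diag M)$.
\end{lemma}
\begin{proof}
Both $\gamma\otimes\gamma$ and $\mathcal N(Y^*Y)$ are invariant under $Y\mapsto YU$. Consequently, the pair $[Y_1,Y_2]$ produced by line \ref{line:rotate} has density
\[
\frac{Z(Y_1^*Y_1)\,e^{P(-Y_2^*Y_2)}}{\mathcal N\big([Y_1,Y_2]^*[Y_1,Y_2]\big)}
\]
with respect to $\gamma\otimes\gamma$. Let $\mathcal E$ be the set of $n\times m$ matrices of squared norm at most $c_0m^2/2$. On $\mathcal E\times\mathcal E$ we have $\|[Y_1,Y_2]\|^2\le c_0m^2$, so the denominator lies in $[e^{-\eta},e^\eta]$ by Lemma \ref{lem:normalizer}. The numerator is a function of $Y_1$ times a function of $Y_2$. Hence, conditionally on $\mathcal E\times\mathcal E$, the law of $Y_1$ has density at least $e^{-2\eta}$ with respect to $\mu(\,\cdot\mid\mathcal E)$. These two laws are therefore within distance $2\eta$.

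Since $\|Y_i\|\le\|Y\|$, Lemma \ref{lem:tails}(ii) shows that the conditioning event fails with probability at most $e^{-m}$. By Lemma \ref{lem:tails}(iii), $\mu(\,\cdot\mid\mathcal E)$ is within $3e^{-m}$ of $\mu$. This proves the first claim. The second follows from Lemmas \ref{lem:nu} and \ref{lem:tails}(i).
\end{proof}

\subsection{Total variation bounds}\label{sec:tv}
We fix $c_1=\alpha/(2C_1)$ in Algorithm \ref{alg:main}, with $C_1$ as in Lemma \ref{lem:deflate}.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that the following holds for every nonzero $A\in\mathbb{R}^{n\times d}$, every $s\ge1$ and every $m\ge C\sqrt s$. Algorithm \ref{alg:main} makes at most $7m$ queries, and the law of its output is within total variation distance $C\exp(-cm^{2/3})$ of $p_A^{\otimes s}$. In particular, there is an $(s,\delta)$-sampler that makes
\[
O\big(\sqrt s+\log^{3/2}(1/\delta)\big)
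\]
queries.
\end{theorem}
\begin{proof}
The products $AS$, $A^\top(AS)$ and $AQ$ take at most $m$ queries each, and $AG$ takes $4m$. Condition on a matrix $S$ for which the conclusions of Lemma \ref{lem:deflate} hold. Then $Q$ and $\theta$ are fixed, and
\[
c_1m^2/2\le\theta\|A\|_F^2\le\alpha m^2/C_1 .
\]
The columns of $Y$ are independent complex Gaussian vectors with covariance $M=\theta A(I-QQ^\top)A^\top$, which satisfies $\tr M\le\alpha m^2$ and $\|M\|\le\alpha m$. By Lemma \ref{lem:convert}, we may replace $w'$ by a word with law $\Poi(\diag M)$ at a cost of $2\eta+5e^{-m}$ in total variation.

The word $w''$ is independent of $w'$, and
\[
M_{ii}+\theta\|e_i^\top AQ\|^2=\theta\|e_i^\top A\|^2 .
\]
After the replacement, the shuffled word thus has law $\Poi(\theta\|A\|_F^2\,p_A)$. Its mean length is at least $c_1m^2/2\ge2s$, so it has fewer than $s$ letters with probability at most $e^{-c_1m^2/16}$. Given any length of at least $s$, its first $s$ letters have law exactly $p_A^{\otimes s}$. The total error is at most
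\[
Ce^{-cm}+10m^22^{-D}+5e^{-m}+e^{-c_1m^2/16}\le C\exp(-cm^{2/3}).\qedhere
\]
\end{proof}

\paragraph{Discussion.}
With $s=O(1/\epsilon^2)$, the empirical frequency of any fixed set of rows estimates its share of $\|A\|_F^2$ to within $\epsilon$, with constant probability. This matches the $O(1/\epsilon)$ rate of \cite{MMMW,SL} for sums. Theorem \ref{thm:main} gives the same quadratic saving for every procedure that works from samples of $p_A$.

The inequality \eqref{eq:dominate} holds for operators, so the saving is not tied to the standard basis. In quantum terms, the next statement says that the outcome of any joint measurement on $s$ copies of a state can be simulated with $O(\sqrt s)$ classical products with a factor of that state.

\begin{corollary}
Let $\rho=AA^\top/\|A\|_F^2$ and $m\ge C\sqrt s$. From the queries of Algorithm \ref{alg:main} one can form a random operator $\sigma\succeq0$ of trace one on $(\mathbb{C}^n)^{\otimes s}$ such that $\E\sigma-\rho^{\otimes s}$ has nuclear norm at most $C\exp(-cm^{2/3})$.
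\end{corollary}
\begin{proof}
Replace $\Poi(\diag M)$ by $\mathcal P(M)=e^{-\tr M}\bigoplus_kM^{\otimes k}/k!$. Replace $\nu_Y$ by the operator whose diagonal appears in \eqref{eq:nu}. By \eqref{eq:dominate}, the proofs of Lemmas \ref{lem:nu} and \ref{lem:convert} give the same bounds in trace distance. Tensoring $\mathcal P(M)$ with the known operator $\mathcal P(\theta AQQ^\top A^\top)$ and averaging over permutations of the factors gives $\mathcal P(\theta AA^\top)$, by the binomial expansion. Now trace out all but the first $s$ factors, and bound the errors as in Theorem \ref{thm:main}.
\end{proof}

\subsection{Complexity}
The queries are made in three rounds: first $AS$ and $AG$, then $A^\top(AS)$, and then $AQ$. Forming $Q$, $Y$ and $Y^*Y$ takes $O((n+d)m^2)$ further operations. The laws of $U$, $\lambda$ and $V$ depend only on the $2m\times2m$ matrix $Y^*Y$, by the Cauchy-Binet formula. Given these, the sets $T_j$ are independent projection determinantal processes, and all of them can be drawn in $O(nm^2+nm|\lambda|)$ operations \cite{HKPV}.

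The cost of drawing $U$, $\lambda$ and $V$ is thus independent of $n$ and $d$, but we do not prove a bound on it. Our theorems concern query complexity. The constants in our proof are far too large for practical use.

\subsection{Limitations of samplers}
\begin{theorem}\label{thm:lower}
Let $n\ge2$, and consider an $(s,1/3)$-sampler for $n\times d$ matrices that makes at most $q$ adaptive queries. Then:
\begin{enumerate}[(i)]
\item $q\ge c\min\{n,d,\sqrt s\}$;
\item if it never queries $A^\top$, then $q\ge c\min\{d,s\}$;
\item if it is a plug-in sampler, then $q\ge c\min\{n,d,s^{2/3}\}$.
\end{enumerate}
\end{theorem}
\begin{proof}
No law is within $1/3$ of two different point masses, so $q\ge1$. Adding a dummy query if necessary, assume that $q\ge2$. We may also assume that the matrices below fit in an $n\times d$ array after padding with zeros, since otherwise the claimed bound already holds.

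Let $B$ be a real $a\times b$ Gaussian matrix that the sampler queries, and fix the randomness used to choose the queries. Each answer is a linear function of $B$ whose coefficients are determined by the earlier answers. By induction on the queries, conditionally on all answers,
\begin{equation}\label{eq:posterior}
B\ \text{ is distributed as }\ B_0+J_1WJ_2 .
\end{equation}
Here $W$ is Gaussian, and $J_1,J_2$ project onto the orthogonal complements of the left and right query vectors. The matrix $B_0$ is fixed and satisfies $J_1B_0J_2=0$.

\emph{Parts (i) and (ii).} Take $a=b=2q$ for (i), and $a=1$, $b=2q$ for (ii). Put $L=ab$. Let $A$ consist of $B$ and one more row $\sqrt L\,e_1^\top$, so that a query to $A$ is a query to $B$. The extra row has probability $p_0=L/(L+\|B\|_F^2)$. Let $\hat p_0$ be its frequency in the output. By the inequalities of Chebyshev and Markov,
\[
|\hat p_0-p_0|\le2/\sqrt s\quad\text{and}\quad\|B\|_F^2\le9L
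\]
with probability at least $1-\frac13-\frac1{16}-\frac19>0.4$. On this event, $\|B\|_F^2$ lies in an interval of length $400L/\sqrt s$ that is determined by the output.

On the other hand, given the answers and all the randomness of the sampler, \eqref{eq:posterior} shows that $\|B\|_F^2$ is a constant plus a $\chi^2_r$ variable with $r\ge\max\{2,L/4\}$. Its density is at most $C/\sqrt L$. Hence $0.4\le C\sqrt{L/s}$, and both claims follow.

\emph{Part (iii).} Take $a=b=N=2q$ and $A=B$, and write $p=p_B$. We first show that $\tilde p$ is far from $p$. Condition on the answers and on the randomness that determines $\tilde p$, and consider
\[
\Xi=\sum_{i=1}^N\big(\|e_i^\top B\|^2-\tilde p_i\|B\|_F^2\big)^2\le\|B\|_F^4\,\|\tilde p-p\|^2 .
\]
The $i$-th bracket is a quadratic polynomial in $W$. Its part of degree two is $\tr(J_2W^\top H_iWJ_2)$, where $H_i=J_1e_ie_i^\top J_1-\tilde p_iJ_1$. Its variance is therefore at least $2\rank(J_2)\|H_i\|_F^2$. Both projectors have rank at least $N/2\ge2$. Minimizing over $\tilde p_i$, and then using Cauchy-Schwarz, gives
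\[
\sum_i\|H_i\|_F^2\ge\Big(1-\frac1{\rank J_1}\Big)\sum_i\|J_1e_i\|^4\ge\frac12\cdot\frac{(\rank J_1)^2}{N}\ge\frac N8 .
\]
So the conditional mean of $\Xi$ is at least $N^2/8$.

The Carbery-Wright inequality \cite{CW} states that a nonzero polynomial $\Xi$ of degree at most four in Gaussian variables satisfies $\Pr[\,|\Xi|\le\epsilon(\E\,\Xi^2)^{1/2}]\le C\epsilon^{1/4}$. Thus $\Xi\ge cN^2$ with probability at least $0.9$. Unconditionally, $\E\|B\|_F^2=N^2$. Also $\E\|p\|^2\le3/N$, since $p$ is a Dirichlet vector with all parameters $N/2$. By Markov's inequality, with probability at least $0.7$,
\begin{equation}\label{eq:far}
\xi:=\|\tilde p-p\|\ge\xi_0:=c/N\qquad\text{and}\qquad\|p\|^2\le30/N .
\end{equation}

A collision test, in the manner of \cite{GR}, detects this error. Suppose that $s\ge C'N^{3/2}$ for a large constant $C'$. For the output $(i_1,\dots,i_s)$ let
\[
T=\frac1{s(s-1)}\sum_{j\ne k}(e_{i_j}-p)^\top(e_{i_k}-p).
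\]
For independent draws from $\tilde p$, the covariance $\Sigma$ of $e_{i_1}$ satisfies $0\preceq\Sigma\preceq\diag(\tilde p)$. We have $\E T=\xi^2$ and
\[
\operatorname{Var}T=\frac4s(\tilde p-p)^\top\Sigma(\tilde p-p)+\frac{2\|\Sigma\|_F^2}{s(s-1)}\le\frac{4\|\tilde p\|\xi^2}{s}+\frac{4\|\tilde p\|^2}{s^2}.
\]
Under \eqref{eq:far}, $\|\tilde p\|/(s\xi^2)\le(\|p\|+\xi)/(s\xi^2)\le CN^{3/2}/s$. Chebyshev's inequality then gives $T\ge\xi_0^2/2$ with probability at least $0.9$. For true draws from $p$, the mean of $T$ is zero and its variance is at most $4\|p\|^2/s^2$. In that case $T\ge\xi_0^2/2$ has probability at most $0.1$, provided that $\|p\|^2\le30/N$.

Averaged over $B$, the event $\{\|p\|^2\le30/N,\ T\ge\xi_0^2/2\}$ has probability at least $0.63$ for the sampler and at most $0.1$ for true samples. This contradicts the error bound $1/3$. Hence $s<C'(2q)^{3/2}$.
\end{proof}

\section{Euclidean distances}\label{sec:dist}
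Regard the rows $a_1,\dots,a_n$ of $A$ as data points. Following \cite{SL}, we encode a list of pairs by an incidence matrix $B$, which has a row $(e_i-e_j)^\top$ for each listed pair.

\begin{corollary}
Fix any list of pairs, not all at distance zero. With $O(\sqrt s+\log^{3/2}(1/\delta))$ queries to $A$, one can draw $s$ independent pairs from the list with probabilities proportional to $\|a_i-a_j\|^2$, up to total variation error $\delta$. For $\delta=1/3$, there are lists and dimensions for which $\Omega(\sqrt s)$ queries are necessary.
\end{corollary}
\begin{proof}
The required distribution is $p_{BA}$. A product with $BA$ or its transpose takes one query, so Theorem \ref{thm:main} applies. For the lower bound, add a point at the origin and pair it with every other point. The distribution is then $p_A$, and Theorem \ref{thm:lower}(i) applies.
\end{proof}

\section{Statistical leverage scores}\label{sec:lev}
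The leverage scores of $A$ are the squared row lengths of the projector $H=AA^\dagger$. Its nonzero singular values are all equal, which is the case where the element-wise bounds of \cite{SL} coincide with those of JL. A product with $H$ amounts to solving one least squares problem.

\begin{corollary}
With $O(\sqrt s+\log^{3/2}(1/\delta))$ products with $H$, one can draw $s$ independent indices with probabilities proportional to the leverage scores, up to total variation error $\delta$. If the products are taken instead with a fixed matrix $\tilde H$ and its transpose, where $\|\tilde H-H\|_F\le\epsilon\|H\|_F$ and $\epsilon<1$, then the error is at most $\delta+2s\epsilon$.
\end{corollary}
\begin{proof}
Apply Theorem \ref{thm:main} to $H$ or to $\tilde H$. Let $u=H/\|H\|_F$ and $v=\tilde H/\|\tilde H\|_F$, so that $\|u-v\|_F\le2\epsilon$. The total variation distance between $p_H$ and $p_{\tilde H}$ is at most $\frac12\sum_{i,j}|u_{ij}^2-v_{ij}^2|\le\|u-v\|_F$. Taking $s$ copies multiplies it by at most $s$.
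\end{proof}

For the weighted incidence matrix of a graph, the leverage score of an edge is its weight times its effective resistance \cite{SS}. Hence $O(\sqrt s)$ Laplacian solves suffice to draw $s$ independent edges from this distribution.

\section{Conclusion}\label{sec:concl}
Drawing $s$ independent rows by squared length takes $\Theta(\min\{n,d,\sqrt s\})$ matrix-vector queries. The quadratic saving that deflation gives for the sum of the squared lengths therefore extends to the joint law of a sample, for every spectrum. No method that draws independently from estimated lengths can match it.

Three questions remain. The first is to find a practical implementation of Steps 2 and 3, with realistic constants. The second is whether the term $\log^{3/2}(1/\delta)$ can be removed, which would follow from an exact sampler whose number of queries is always $O(\sqrt s)$. The third is to determine the complexity of plug-in samplers, which our bounds place between $s^{2/3}$ and $s$.

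\begin{thebibliography}{99}\small
\bibitem{BN} R. A. Baston and Y. Nakatsukasa. Stochastic diagonal estimation: probabilistic bounds and an improved algorithm. arXiv:2201.10684, 2022.
\bibitem{BEMT} R. Bhattacharjee, E. N. Epperly, C. Musco, and A. Tian. Fast length-squared sampling for positive-semidefinite matrices. arXiv:2608.12503, 2026.
\bibitem{BHSW} M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth. The gradient complexity of linear regression. In \emph{COLT}, 2020.
\bibitem{CW} A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb{R}^n$. \emph{Math. Res. Lett.}, 8, 2001.
\bibitem{CGM} B. Collins, A. Guionnet, and E. Maurel-Segala. Asymptotics of unitary and orthogonal matrix integrals. \emph{Adv. Math.}, 222, 2009.
\bibitem{DS} K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol. 1, 2001.
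\bibitem{DRVW} A. Deshpande, L. Rademacher, S. Vempala, and G. Wang. Matrix approximation and projective clustering via volume sampling. \emph{Theory Comput.}, 2, 2006.
\bibitem{thinning} A. Dharamshi, A. Neufeld, K. Motwani, L. L. Gao, D. Witten, and J. Bien. Generalized data thinning using sufficient statistics. arXiv:2303.12931, 2023.
\bibitem{Epperly} E. N. Epperly. Make the most of what you have: Resource-efficient randomized algorithms for matrix computations. arXiv:2512.15929, 2025.
\bibitem{EKN} E. N. W. Epperly, D. Kressner, and Y. Nakatsukasa. Randomized algorithms in numerical linear algebra for scientific computing. arXiv:2610.38157, 2026.
\bibitem{FKV} A. Frieze, R. Kannan, and S. Vempala. Fast Monte-Carlo algorithms for finding low-rank approximations. \emph{J. ACM}, 51, 2004.
\bibitem{Fulton} W. Fulton. \emph{Young Tableaux}. Cambridge University Press, 1997.
\bibitem{GR} O. Goldreich and D. Ron. On testing expansion in bounded-degree graphs. ECCC TR00-020, 2000.
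\bibitem{GN} A. Guionnet and J. Novak. Asymptotics of unitary multimatrix models: the Schwinger-Dyson lattice and topological recursion. \emph{J. Funct. Anal.}, 268, 2015.
\bibitem{HHT} D. Halikias, M. E. Hochstenbach, and A. Townsend. Transpose-free linear algebra. arXiv:2606.01335, 2026.
\bibitem{HMT} N. Halko, P.-G. Martinsson, and J. A. Tropp. Finding structure with randomness. \emph{SIAM Rev.}, 53, 2011.
\bibitem{HKPV} J. B. Hough, M. Krishnapur, Y. Peres, and B. Vir\'ag. Determinantal processes and independence. \emph{Probab. Surv.}, 3, 2006.
\bibitem{Jucys} A.-A. A. Jucys. Symmetric polynomials and the center of the symmetric group ring. \emph{Rep. Math. Phys.}, 5, 1974.
\bibitem{Keyl} M. Keyl. Quantum state estimation and large deviations. \emph{Rev. Math. Phys.}, 18, 2006.
\bibitem{Luscher} M. L\"uscher. Trivializing maps, the Wilson flow and the HMC algorithm. \emph{Comm. Math. Phys.}, 293, 2010.
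\bibitem{Macdonald} I. G. Macdonald. \emph{Symmetric Functions and Hall Polynomials}. Oxford University Press, 2nd edition, 1995.
\bibitem{MMMW} R. A. Meyer, C. Musco, C. Musco, and D. P. Woodruff. Hutch++: Optimal stochastic trace estimation. In \emph{SOSA}, 2021.
\bibitem{Novak} J. Novak. On the complex asymptotics of the HCIZ and BGW integrals. arXiv:2006.04304, 2020.
\bibitem{OW} R. O'Donnell and J. Wright. Efficient quantum tomography. In \emph{STOC}, 2016.
\bibitem{SL} A. Sobczyk and M. Luisier. Approximate Euclidean lengths and distances beyond Johnson-Lindenstrauss. In \emph{NeurIPS}, 2022. arXiv:2205.12307.
\bibitem{SS} D. A. Spielman and N. Srivastava. Graph sparsification by effective resistances. \emph{SIAM J. Comput.}, 40, 2011.
\bibitem{Tang} E. Tang. A quantum-inspired classical algorithm for recommendation systems. In \emph{STOC}, 2019.
\bibitem{TWZ} E. Tang, J. Wright, and M. Zhandry. Conjugate queries can help. arXiv:2510.07622, 2025.
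\bibitem{WZZ} D. P. Woodruff, F. Zhang, and Q. Zhang. Optimal query complexities for dynamic trace estimation. In \emph{NeurIPS}, 2022.
\end{thebibliography}

\end{document}
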